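# Weakly Acyclic Generative Datalog Cannot Sample the Naive Bayes Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic-programming Datalog specifies a prior by rules that draw from numerical distributions, and a posterior by constraints on the result. Bárány et al. showed that weak acyclicity makes all outcomes finite, and asked when the chase is self-conjugate, that is, when a chase can produce the posterior without backtracking. We show that the two properties are incompatible for a two-class naive Bayes classifier. Every weakly acyclic generative program, over any finite set of discrete distributions, has worst-case error at least 1/2 on the class probability. A fair coin does as well. The bound is unconditional and holds on ordered inputs.

We also locate the threshold. With $2n$ observed counts of $N$ bits each, exact sampling is possible if $N$ is polynomially bounded in $n$. Otherwise the worst-case error is at least $1/2-o(1)$ for infinitely many $n$. Without weak acyclicity, nesting draws to depth $\Theta(\log n)$ is necessary and sufficient for unbounded counts. The proofs rest on a lower bound in communication complexity: for any fixed number of players, the sign of a sum of $N$-bit integers requires $N^{\Omega(1)}$ bits in the randomized simultaneous number-on-forehead model.

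## 1. Introduction

A probabilistic program has a generative part, which determines a prior, and observations, which turn the prior into a posterior. The generative part can simply be run. Observations are harder to execute, because a run that contradicts them must be discarded. One would therefore like to compile the observations into the generative part.

Bárány, ten Cate, Kimelfeld, Olteanu and Vagena [4] raise this question for *Probabilistic-Programming Datalog* (PPDL). Its generative part consists of Datalog rules whose conclusions may draw from parameterized distributions, and is executed by a probabilistic chase. They prove that a *weakly acyclic* program has only finite outcomes. They also ask for conditions under which the chase is *self-conjugate*, meaning that some chase without backtracking produces the posterior [4, Section 6].

As an example, consider a naive Bayes text classifier. A document gets a random class, and each word gets a Poisson count whose rate depends on the class:

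$$\mathrm{Count}(w,\mathsf{Poisson}[\lambda])\leftarrow \mathrm{Class}(c),\ \mathrm{Rate}(w,c,\lambda).$$

We observe the counts and ask for the class. The program is not recursive, and its posterior has a closed form. Can a weakly acyclic program without observations generate this posterior?

Self-conjugacy is not formally defined in [4], and we read it generously. The generative program may have entirely different rules and relations. It may use any discrete distributions, computable or not. These include point masses, so addition, comparison and every other function of fixed arity are available. The input is ordered, so the Datalog rules can perform any polynomial-time computation on the bits they draw. Only the class has to be generated, and only approximately.

The answer is still negative. Every such program has inputs, with counts of polynomial bit length, on which its error is almost $1/2$. The degree of the polynomial must depend on the program, since for each fixed degree some program is exact. We prove the lower bound in a form that also limits programs that use observations, and we determine how deeply draws must be nested once weak acyclicity is dropped.

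The posterior of the classifier depends on a signed sum of all the counts, and a weakly acyclic program cannot form this sum as a value. This alone proves nothing, since randomization can reveal properties of a sum that is never formed. For instance, whether a sum is zero can be tested with communication independent of the length of the summands [18]. The obstacle is the *sign* of the sum. We translate a program into a protocol in which players see overlapping sets of counts and speak simultaneously, and we show that such protocols need long messages to find the sign.

**Related Work.** Generative Datalog has been extended with continuous distributions [11] and with stable negation [2]. Conditioning can be eliminated in two neighboring settings. Olmedo et al. [14] remove observations from imperative programs, for instance by a loop that restarts the program. Carmeli et al. [5] show that first-order conditioning adds nothing to first-order views of countable tuple-independent databases. Their result represents one distribution at a time, whereas a PPDL program must handle all inputs.

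The usual negative arguments do not apply to our example. Hardness of inference [7] requires a complexity assumption and a hard model. Monotonicity, used in [5] against negation-free views, gives nothing here, as the exact program of Theorem 3.8 shows.

The number-on-forehead model is due to Chandra, Furst and Lipton [6], and its simultaneous version is studied in [3]. With interaction, a fixed number of players can find the sign of a sum of $N$-bit integers using $O(\log N)$ bits [13, 18]. For two players, polynomial lower bounds are known when the number of rounds is bounded [12]. For more players, the closest results we know concern the simplex Hilbert transform, for which Zorin-Kranich [19] proved cancellation and Durcik, Kovač and Thiele [8] obtained a power saving. Read as a discrepancy estimate, the latter gives an $\Omega(\log N)$ bound. Discrepancy cannot give more, because it also bounds interactive protocols. A logarithmic bound would defeat generative programs only on exponentially long counts. We know of no earlier superlogarithmic bound for this function with three or more simultaneous players.

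Our proof borrows two ideas. The first is weak regularity [10], in the entropy form of Tao [16]. The second is to replace one face of a simplex by functions of fewer variables throughout a window of scales, as in [17, 19]. We apply the replacement to a whole message at once, which keeps the loss polynomial. The hard inputs adapt the common-prefix distributions used for two players [12, 18].

**Organization.** Section 2 recalls the language. Section 3 presents the classifier and states the results. Section 4 proves the communication bound, and Section 5 applies it to the chase. We discuss extensions in Section 6 and conclude in Section 7. The appendix contains the remaining proofs.

## 2. Preliminaries

We write $[m]$ for $\{1,\dots,m\}$. Logarithms and entropies are in base 2.

**Generative programs.** We follow [4]. Databases contain real numbers, and $\Delta$ is a finite set of discrete numerical distributions, each with a fixed number of parameters. A GDatalog[$\Delta$] program, or *generative program*, is a Datalog program in which a conclusion may contain one term $\delta[\mathbf p]$ with $\delta\in\Delta$.

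An instantiated conclusion $S(\mathbf a,\delta[\mathbf p],\mathbf a')$ is a *key*. Its *symbol* consists of $S$, $\delta$ and the position of the term. Its *entries* are the values in $\mathbf a,\mathbf a',\mathbf p$. The *width* of a program is the least $k\ge2$ that bounds the number of entries of its keys.

**The chase.** The chase applies rules to an input instance $I$. The first time it meets a key, it draws a value $v$ from $\delta[\mathbf p]$, records the draw, and adds $S(\mathbf a,v,\mathbf a')$. No key is drawn twice. Every fair order of rule applications gives the same set of *possible outcomes* and the same probability measure on them [4, Theorems 5.3 and 5.7].

**Weak acyclicity.** The dependency graph has the positions of intensional relations as nodes. For each rule, a normal edge leads from every premise position of a variable to every conclusion position of that variable. A special edge leads to the position of $\delta[\mathbf p]$ from every premise position of a variable that occurs in the conclusion, parameters included. A program is *weakly acyclic* if no cycle contains a special edge.

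**Observations.** A PPDL program $\mathcal Q$ is a generative program together with a finite set $\Phi$ of constraints. We take these to be first-order sentences over its relations, with equality and constants. The *acceptance probability* $\mathrm{acc}_{\mathcal Q}(I)$ is the probability that the outcome satisfies $\Phi$. If it is positive, $\mu_{\mathcal Q,I}$ denotes the law of the outcome conditioned on $\Phi$. Generative programs are the case $\Phi=\emptyset$. Properties such as width and weak acyclicity refer to the generative part.

**Entropy.** Let $M$ and $U$ be random variables with finite ranges, and let $A$ be a function of $U$. Draw $\widetilde M$, with fresh randomness, from the conditional law of $M$ given $A$. The relative entropy of $(M,U)$ with respect to $(\widetilde M,U)$ is $H(M\mid A)-H(M\mid U)$. Pinsker's inequality therefore gives

$$d_{\mathrm{TV}}\big((M,U),(\widetilde M,U)\big)\le\sqrt{H(M\mid A)-H(M\mid U)}.\tag{1}$$

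## 3. Self-Conjugacy and Its Limits

### 3.1 The Classifier

The program NB has two rules and one constraint:

1. $\mathrm{Class}(\mathsf{Flip}[0.5])\leftarrow\mathrm{Rate}(w,c,\lambda)$
2. $\mathrm{Count}(w,\mathsf{Poisson}[\lambda])\leftarrow\mathrm{Class}(c),\ \mathrm{Rate}(w,c,\lambda)$
3. $\mathrm{Obs}(w,x)\rightarrow\mathrm{Count}(w,x)$

All instantiations of the first rule have the same key, so the class is drawn once.

**Definition 3.1 (Document Instance).** For $\mathbf x,\mathbf y\in\mathbb N^n$, the instance $I(\mathbf x,\mathbf y)$ has the words $1,\dots,2n$ and the following facts:

- $\mathrm{Rate}(w,0,1)$, $\mathrm{Rate}(w,1,2)$ and $\mathrm{Obs}(w,x_w)$, for $w\in[n]$;
- $\mathrm{Rate}(n+w,0,2)$, $\mathrm{Rate}(n+w,1,1)$ and $\mathrm{Obs}(n+w,y_w)$, for $w\in[n]$;
- $\mathrm{First}(1)$, $\mathrm{Last}(2n)$, and $\mathrm{Next}(w,w+1)$ for $1\le w<2n$.

We denote by $\mathrm{Doc}(n,N)$ the set of these instances in which all counts are below $2^N$.

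**Example 3.2.** The likelihood ratio of class 1 to class 0 is $2^{x_w}e^{-1}$ for word $w$, and $2^{-y_w}e$ for word $n+w$. Hence the posterior probability of $\mathrm{Class}(1)$ on $I=I(\mathbf x,\mathbf y)$ is

$$\pi(I)=\frac1{1+2^{-s}},\qquad\text{where } s=\sum_w x_w-\sum_w y_w .$$

Let $\mathcal Q$ be any program with the same extensional schema and a unary intensional relation Class. Its *error* on $I$ is

$$\mathrm{err}_{\mathcal Q}(I)=\big|\,\mu_{\mathcal Q,I}\{J:\mathrm{Class}(1)\in J\}-\pi(I)\,\big|.$$

A program that ignores the counts and flips a fair coin has error below $1/2$ on every instance.

### 3.2 Weakly Acyclic Programs

The following is our main result.

**Theorem 3.3.** *Let $\mathcal Q$ be a weakly acyclic PPDL program over any finite set of discrete distributions. There is a constant $C$ with the following property. If $n\ge C$, $0<\varepsilon<1/2$, $0<p\le1$ and*

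$$N\ge\big(n/(\varepsilon p)\big)^C,$$

*then some $I\in\mathrm{Doc}(n,N)$ has $\mathrm{acc}_{\mathcal Q}(I)<p$ or $\mathrm{err}_{\mathcal Q}(I)>1/2-\varepsilon$.*

For a generative program we take $p=1$, and the second alternative must hold. For a program with constraints, the theorem bounds the cost of restarting the chase until the constraints are satisfied. If $n\ge C$ and the error is at most $1/3$ throughout $\mathrm{Doc}(n,N)$, then some instance requires at least $N^{1/C}/(6n)$ runs in expectation.

The exponent $C$ cannot be made independent of the program.

**Theorem 3.4.** *For every integer $c\ge1$ there is a weakly acyclic generative program, over a finite set of computable distributions, with the following property. On every $I\in\mathrm{Doc}(n,n^c)$, it derives exactly one of $\mathrm{Class}(0)$ and $\mathrm{Class}(1)$ and has error $0$.*

**Corollary 3.5.** *For every function $N(n)$, exactly one of the following holds.*

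1. *There is a $c$ with $N(n)\le n^c$ for all $n\ge2$, and one weakly acyclic generative program has error $0$ on $\mathrm{Doc}(n,N(n))$ for all $n\ge2$.*
2. *There is no such $c$, and for every weakly acyclic generative program there are infinitely many $n$ such that its error exceeds $1/2-1/n$ somewhere in $\mathrm{Doc}(n,N(n))$.*

*Proof.* The first case is Theorem 3.4. In the second, $N(n)\ge n^{2C}$ for infinitely many $n$. Apply Theorem 3.3 with $p=1$ and $\varepsilon=1/n$. ∎

### 3.3 Beyond Weak Acyclicity

The lower bound uses only one consequence of weak acyclicity.

**Definition 3.6 (Depth).** Let $J$ be a possible outcome of $I$. Let $V_0$ be the set of values that occur in $I$ or in the program. Let $V_{t+1}$ extend $V_t$ by the values drawn in $J$ for keys whose entries all lie in $V_t$. For $d\ge1$, the outcome has *depth at most $d$* if all entries of all keys drawn in $J$ lie in $V_{d-1}$. A program has depth at most $d$ on $I$ if every possible outcome does.

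Each $V_t$ is finite, so an outcome of bounded depth is finite.

**Proposition 3.7.** *For every weakly acyclic program there is a $d$ such that the program has depth at most $d$ on all inputs.*

The next theorem shows that logarithmic depth is necessary and sufficient.

**Theorem 3.8.**

1. *Let $\mathcal G$ be a generative program of width $k$ that has depth at most $d$ on all document instances with $2n$ words. If $n>2k^d$, then the supremum of its error on these instances is at least $1/2$.*
2. *There is a generative program that has error $0$ and depth at most $\lceil\log n\rceil+3$ on every document instance with $2n$ words, for every $n$.*

We prove Theorems 3.3 and 3.8(1) in Section 5. Theorem 3.4, Proposition 3.7 and Theorem 3.8(2) are proved in the appendix.

## 4. Simultaneous Protocols for the Sign of a Sum

In this section we fix $m\ge2$. An input is a vector $x=(x_1,\dots,x_m)$ of integers in $[0,2^N)$. We write $x_f$ for its restriction to $f\subseteq[m]$, and $x_{-i}$ for $x_{[m]\setminus\{i\}}$. The *prefix* $x_i^{(j)}=\lfloor x_i/2^{N-j}\rfloor$ consists of the $j$ leading bits of $x_i$. Prefixes of vectors are taken coordinatewise.

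### 4.1 Protocols and Hard Inputs

For the induction we need a model in which some leading bits of all the numbers are public.

**Definition 4.1 (Protocol).** Let $\mathcal H$ be a family of nonempty proper subsets of $[m]$ that is closed under nonempty subsets. A *protocol of type $(\mathcal H,B,a)$* consists of:

- public coins $R$, with finite range and independent of the input;
- for each $f\in\mathcal H$, a message $M_f\in\{0,1\}^B$ that is a function of $(x_f,x^{(a)},R)$.

The referee's *view* is $\big((M_f)_{f\in\mathcal H},\,x^{(a)},\,R\big)$.

The finite range of $R$ is no restriction, since there are only finitely many choices of message functions.

For $1\le j\le N$, the distribution $D_j$ chooses a uniform sign $b\in\{-1,1\}$ and then a uniform $x$ subject to

$$\sum_i x_i^{(j)}\equiv 2mb\pmod{2^j}.$$

For a protocol $\Pi$, let $\mathrm{val}_j(\Pi)$ be the largest probability, under $D_j$, with which a function of the view equals $b$. Extra randomness does not help the referee.

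**Theorem 4.2.** *There is a constant $C_m$ with the following property. Let $B\ge1$, $0<\varepsilon\le1/2$ and $N\ge a+(B/\varepsilon)^{C_m}$. For every protocol $\Pi$ of type $(\mathcal H,B,a)$ there is a $j$ with $a<j\le a+(B/\varepsilon)^{C_m}$ and $\mathrm{val}_j(\Pi)\le1/2+\varepsilon$.*

We first record the properties of $D_j$.

**Lemma 4.3.** *Let $(b,x)$ have law $D_j$, let $a\le j$, and define the integer $t$ by $\sum_i x_i^{(j)}=t2^j+2mb$.*

1. *For every $i$, the vector $x_{-i}$ is uniform and independent of $b$.*
2. *The remainders $x_i\bmod 2^{N-j}$ are uniform, mutually independent, and jointly independent of $(b,x^{(j)})$.*
3. *We have $\sum_i x_i^{(a)}=t2^a+q$ for an integer $q$ with $-3m<q\le2m$.*
4. *We have $b\,(\sum_i x_i-t2^N)\ge2^{N-j}$. If $2^a>6m$, then $t$ equals*
$$\tau(x):=\Big\lfloor 2^{-a}\sum_i x_i^{(a)}+\tfrac12\Big\rfloor\in\{0,\dots,m\}.$$

*Proof.* For each $b$ and $x_{-i}$, the congruence determines $x_i^{(j)}$, and it does not involve the remainders. This gives (1) and (2).

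For (3), write $\sum_i x_i^{(j)}=2^{j-a}\sum_i x_i^{(a)}+\rho$ with $0\le\rho<m2^{j-a}$. Then $q=(2mb-\rho)/2^{j-a}$, which lies in the stated range.

For (4), we have $\sum_i x_i-t2^N=2mb\,2^{N-j}+\rho'$ with $0\le\rho'<m2^{N-j}$, which gives the inequality. If $2^a>6m$, then $|q|<2^a/2$, so $t=\tau(x)$. ∎

### 4.2 Removing a Message

We will remove the messages one at a time. Once none is left, the referee learns almost nothing.

**Lemma 4.4.** *If $\Pi$ has type $(\emptyset,B,a)$ and $a<j\le N$, then $\mathrm{val}_j(\Pi)\le1/2+2m\,2^{a-j}$.*

*Proof.* Couple the cases $b=-1$ and $b=1$ so that they have the same $x_{-m}$ and $R$. If $x_m^{(j)}=z$ in the first case, then $x_m^{(j)}=(z+4m)\bmod2^j$ in the second. By Lemma 4.3(1), $z$ is uniform. The views agree unless $z\bmod2^{j-a}\ge2^{j-a}-4m$, which has probability at most $4m\,2^{a-j}$. The advantage over $1/2$ is at most half of this. ∎

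The next lemma is the main step. It finds a window of scales throughout which one message can be replaced by messages that depend on fewer numbers.

**Lemma 4.5.** *Let $\Pi$ have type $(\mathcal H,B,a)$, and let $e$ be an inclusion-maximal member of $\mathcal H$. Let $0<\varepsilon\le1/2$ and $T=\lceil20mB/\varepsilon^2\rceil$. Let $L\ge1$ be an integer with $a+TL\le N$.*

*Then there are $a'\in\{a,a+L,\dots,a+(T-1)L\}$ and a protocol $\Pi'$ of type $(\mathcal H\setminus\{e\},\,2^mTB,\,a')$ such that*

$$\mathrm{val}_j(\Pi)\le\mathrm{val}_j(\Pi')+\varepsilon/2\qquad\text{whenever }a'<j\le a'+L.$$

*Proof.* Fix $i\notin e$.

*Step 1: removing the dependence on $x_i$.* For each integer $q$ with $-3m<q\le2m$, let $v_q$ be the vector of $a$-bit numbers that agrees with $x^{(a)}$ outside coordinate $i$ and whose sum is $q$ modulo $2^a$. Put

$$\widehat M=\big(M_e(x_e,v_q,R)\big)_{-3m<q\le2m}.$$

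This string has $5mB$ bits and is a function of $(x_e,x_{-i}^{(a)},R)$. Under any $D_j$ with $j\ge a$, Lemma 4.3(3) shows that $x^{(a)}$ is one of the $v_q$. Hence $M_e$ can be read off from $\widehat M$ and $x^{(a)}$.

*Step 2: choosing the window.* A *hint of level $j$ and size $\sigma$* is a tuple $Z=(Z_l)_{l\in e}$, where $Z_l\in\{0,1\}^\sigma$ is a function of $(x_{e\setminus\{l\}},x_{-i}^{(j)},R)$. For $a\le j\le N$ and uniform $x_{-i}$, define

$$h(j,\sigma)=\min_Z H\big(\widehat M\mid Z,\,x_{-i}^{(j)},\,R\big),$$

where $Z$ ranges over the hints of level $j$ and size $\sigma$. Then $0\le h\le5mB$. Moreover, $h$ is nonincreasing in both arguments: a hint remains a hint at a higher level and can be padded, and conditioning does not increase entropy.

Put $\beta=2^mB$, and consider the numbers $h(a+tL,t\beta)$ for $t=0,\dots,T$. For some $t<T$,

$$h(a+tL,\,t\beta)-h\big(a+(t+1)L,\,(t+1)\beta\big)\le5mB/T\le\varepsilon^2/4.\tag{2}$$

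Let $a'=a+tL$, and let $Z$ attain $h(a',t\beta)$.

The protocol $\Pi'$ drops $M_e$, keeps the other messages, and appends $Z_l$ to the message of $e\setminus\{l\}$ for each $l\in e$. If $e\setminus\{l\}$ is empty, the referee computes $Z_l$ from $x^{(a')}$ and $R$. Each message has at most $B+(T-1)\beta\le2^mTB$ bits.

*Step 3: the rest of the view says little more about $\widehat M$.* Fix $j$ with $a'<j\le a'+L$, and work under $D_j$. Put

$$A=\big(Z,\,x_{-i}^{(a')},\,R\big),\qquad W=(M_f)_{f\ne e},\qquad E=\big(b,\,x^{(j)},\,x_{[m]\setminus e},\,R\big).$$

Both $\widehat M$ and $A$ are functions of $(x_{-i},R)$. So Lemma 4.3(1) gives

$$H(\widehat M\mid A)=h(a',t\beta).\tag{3}$$

We claim that

$$H(\widehat M\mid Z,W,E)\ge h\big(j,(t+1)\beta\big).\tag{4}$$

To see this, note that a hint of level $j$ can be chosen separately for each value $(u,r)$ of $(x_{-i}^{(j)},R)$. Thus $h(j,\sigma)$ is the average of local minima $h_{u,r}(\sigma)$, defined as follows. Let $x_e$ be uniform on the box $\{x_e:x_e^{(j)}=u_e\}$, on which $\widehat M$ is a function of $x_e$ determined by $(u,r)$. Then $h_{u,r}(\sigma)$ is the least conditional entropy of $\widehat M$ given one $\sigma$-bit function of $x_{e\setminus\{l\}}$ for each $l\in e$.

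Now condition on any value of $E$. This fixes $(u,r)$, and by Lemma 4.3(2) it leaves $x_e$ uniform on the box. Each $Z_l$ becomes a function of $x_{e\setminus\{l\}}$. Each $M_f$ with $f\ne e$ becomes a function of $x_{e\cap f}$. Since $e$ is maximal, there is an $l\in e\setminus f$, and we may append $M_f$ to $Z_l$.

Therefore $(Z,W)$ amounts to one function of each $x_{e\setminus\{l\}}$, with at most $t\beta+|\mathcal H|B\le(t+1)\beta$ bits. The conditional entropy of $\widehat M$ given $(Z,W)$ and this value of $E$ is thus at least $h_{u,r}((t+1)\beta)$. By Lemma 4.3(1), the pair $(u,r)$ has the same law as in the definition of $h$. Averaging over $E$ proves (4).

Let $U=(Z,W,E)$, of which $A$ is a function. Combining (2), (3) and (4) with the monotonicity of $h$, we obtain

$$H(\widehat M\mid A)-H(\widehat M\mid U)\le\varepsilon^2/4.$$

*Step 4: simulating the message.* By Step 1, an optimal guess for $\Pi$ has the form $g(\widehat M,W,x^{(a)},R)$. The referee of $\Pi'$ knows $A$, $W$ and $x^{(a)}$. It draws $\widetilde M$ from the conditional law of $\widehat M$ given $A$, and guesses $g(\widetilde M,W,x^{(a)},R)$.

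Whether a guess is correct is determined by its first argument together with $U$. By (1), the two success probabilities differ by at most $\varepsilon/2$. ∎

Simultaneity is used in Step 3. If $M_f$ could depend on $M_e$, it would not become a function of $x_{e\cap f}$.

### 4.3 Proof of Theorem 4.2

With $T=\lceil20mB/\varepsilon^2\rceil$, define

$$L_0(B,\varepsilon)=\lceil\log(2m/\varepsilon)\rceil,\qquad L_{\nu+1}(B,\varepsilon)=T\cdot L_\nu(2^mTB,\,\varepsilon/2).$$

We show by induction on $\nu=|\mathcal H|$ that, if $N\ge a+L_\nu(B,\varepsilon)$, then $\mathrm{val}_j(\Pi)\le1/2+\varepsilon$ for some $j$ with $a<j\le a+L_\nu(B,\varepsilon)$.

The case $\nu=0$ is Lemma 4.4. If $|\mathcal H|=\nu+1$, apply Lemma 4.5 with $L=L_\nu(2^mTB,\varepsilon/2)$. The induction hypothesis gives a $j$ with $a'<j\le a'+L$ and $\mathrm{val}_j(\Pi')\le1/2+\varepsilon/2$. This $j$ works for $\Pi$.

It remains to bound $L_\nu$. Put $X=B/\varepsilon\ge2$. Then $T\le21mX^2$, and one step of the recursion replaces $X$ by $2^{m+1}TX$. Both quantities, and also $L_0$, are at most $X^{O(m)}$. There are fewer than $2^m$ steps, so $L_\nu(B,\varepsilon)\le X^{C_m}$ for a constant $C_m$. ∎

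In the standard simultaneous number-on-forehead model, player $i$ sees every number except the $i$th and sends one message. The referee sees only the messages and the public coins.

**Corollary 4.6.** *For every $m\ge2$ there is a $\gamma>0$ with the following property. Suppose that a public-coin simultaneous number-on-forehead protocol, with messages of $B\ge1$ bits, decides whether $z_1+\dots+z_m>0$ for integers $|z_i|<2^N$. If it is correct with probability greater than $1/2+\varepsilon$ on every input, where $\varepsilon>0$, then $B\ge\varepsilon N^\gamma$.*

*Proof.* Let $a$ be least with $2^a>6m$, put $N'=N-m$, and suppose that $N'\ge a+(B/\varepsilon)^{C_m}$. Given $N'$-bit numbers $x$, run the protocol on $(x_1,\dots,x_{m-1},\,x_m-\tau(x)2^{N'})$. Since $\tau(x)$ depends only on $x^{(a)}$, this is a protocol in the sense of Definition 4.1.

By Lemma 4.3(4), it has $\mathrm{val}_j>1/2+\varepsilon$ for all $a<j\le N'$, contradicting Theorem 4.2. Hence $N<m+a+(B/\varepsilon)^{C_m}$. As $B/\varepsilon\ge2$, the claim follows. ∎

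## 5. Chasing with Simultaneous Messages

Fix a PPDL program $\mathcal Q$ of width $k$ and an integer $d\ge1$. Put $m=2k^d+1$, and let $a$ be least with $2^a>6m$. Let $\mathcal H$ consist of all nonempty proper subsets of $[m]$.

Let $n\ge m$ and $N'=N-m\ge a$. With each vector $x$ of $m$ numbers of $N'$ bits we associate the instance

$$I_x=I\big((x_1,\dots,x_m,0,\dots,0),\ (\tau(x)2^{N'},0,\dots,0)\big).$$

Since $\tau(x)\le m<2^m$, this instance belongs to $\mathrm{Doc}(n,N)$.

### 5.1 The Simulation

**Lemma 5.1.** *Suppose that $\mathcal Q$ has depth at most $d$ on $\mathrm{Doc}(n,N)$. There is a protocol of type $(\mathcal H,B,a)$, with $B\le n^c$ for a constant $c=c(\mathcal Q,d)$, whose referee computes two bits. For every $x$, these bits have the joint law of the truth values of $J\models\Phi$ and $\mathrm{Class}(1)\in J$, where $J$ is a random outcome of the generative part on $I_x$.*

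*Proof.* We first move all draws into the public coins. Take a countable set of reals that contains $\mathbb N$ and the constants of $\mathcal Q$, and that contains the support of $\delta[\mathbf p]$ whenever it contains the parameters $\mathbf p$. Such a set exists because the distributions are discrete. For every key with entries in this set, draw an independent value from the support of its distribution, with the prescribed probabilities. Call the resulting table $\omega$.

Let $J(x,\omega)$ be the result of a fair chase of $I_x$ that takes its draws from $\omega$. This is the least set that contains $I_x$ and is closed under the rules with these draws, so it does not depend on the chase order. The chase consults each key at most once, and earlier answers determine which key comes next. Each answer is therefore a fresh draw, and $J(x,\omega)$ has the law of a random outcome.

Next we name the values that can occur. A *term of height 0* is one of the numbers $0,\dots,2n$, a constant of $\mathcal Q$, or one of the symbols $X_1,\dots,X_m,Y$. Numbers and constants denote themselves, $X_i$ denotes $x_i$, and $Y$ denotes $\tau(x)2^{N'}$.

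A *compound term* has the form $F(t_1,\dots,t_l)$, where $F$ is the symbol of a key with $l\le k$ entries. It denotes the value that $\omega$ assigns to the key with symbol $F$ and the entries denoted by $t_1,\dots,t_l$.

Let $\mathcal T$ be the set of terms of height at most $d$. Its size is polynomial in $n$ and independent of $N$. By induction on $t$, every value in the set $V_t$ of $J(x,\omega)$ is denoted by a term of height at most $t$.

The messages report, for each pair of terms in $\mathcal T$, whether the two denote the same value. A pair has at most $2k^d<m$ leaves, so it omits some $X_i$. Its bit is then a function of $(x_{-i},x^{(a)},\omega)$, and we include it in the message of $[m]\setminus\{i\}$. Thus $B=|\mathcal T|^2$ suffices.

The referee now runs the chase, representing each value by the class of terms that denote it. It can write down $I_x$, whose facts form a fixed list of tuples of terms of height 0. Matching a premise requires only equality tests. When it meets a key with symbol $F$, the depth assumption provides terms $t_1,\dots,t_l$ of height below $d$ for the entries. The drawn value is then represented by the class of $F(t_1,\dots,t_l)\in\mathcal T$.

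There are finitely many classes, so this chase ends. Its result is a copy of $J(x,\omega)$ under an isomorphism that respects the constants. This copy determines both bits. ∎

### 5.2 Proof of Theorems 3.3 and 3.8(1)

Both theorems follow from one statement.

**Lemma 5.2.** *There is a constant $C=C(\mathcal Q,d)$ with the following property. Let $n>2k^d$, $0<\varepsilon<1/2$, $0<p\le1$ and $N\ge(n/(\varepsilon p))^C$. If $\mathcal Q$ has depth at most $d$ on $\mathrm{Doc}(n,N)$, then some $I\in\mathrm{Doc}(n,N)$ has $\mathrm{acc}_{\mathcal Q}(I)<p$ or $\mathrm{err}_{\mathcal Q}(I)>1/2-\varepsilon$.*

*Proof.* Suppose not. Run $r=\lceil\ln(4/\varepsilon)/p\rceil$ independent copies of the protocol of Lemma 5.1 in parallel. Together they form a protocol $\Pi$ of type $(\mathcal H,rB,a)$.

The referee takes the first copy whose outcome satisfies $\Phi$. It guesses $b=1$ if that outcome contains $\mathrm{Class}(1)$, and $b=-1$ otherwise. Such a copy exists except with probability $(1-p)^r\le\varepsilon/4$. Given that it exists, its outcome has law $\mu_{\mathcal Q,I_x}$.

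Put $L=(4rB/\varepsilon)^{C_m}$. Since $B\le n^c$ and $n/(\varepsilon p)\ge2$, we can choose $C$ so that

$$N'\ge a+L+\log(4/\varepsilon).$$

Let $a<j\le a+L$, and let $(b,x)$ be in the support of $D_j$ on $N'$-bit numbers. By Lemma 4.3(4), the signed sum $s$ of $I_x$ satisfies

$$bs\ge2^{N'-j}\ge\log(4/\varepsilon).$$

By Example 3.2, the class corresponding to $b$ has posterior probability at least $1-2^{-|s|}\ge1-\varepsilon/4$. So the referee is correct with probability at least

$$\Big(1-\frac\varepsilon4\Big)-\Big(\frac12-\varepsilon\Big)-\frac\varepsilon4=\frac12+\frac\varepsilon2 .$$

Hence $\mathrm{val}_j(\Pi)\ge1/2+\varepsilon/2$ for every such $j$. This contradicts Theorem 4.2 applied with $\varepsilon/4$. ∎

For Theorem 3.3, take $d$ from Proposition 3.7, and enlarge $C$ so that $C>2k^d$. For Theorem 3.8(1), take $p=1$, let $\varepsilon$ tend to $0$, and choose $N$ accordingly.

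## 6. Extensions and Future Work

### 6.1 Coin Flips Only

The failure of self-conjugacy does not depend on the infinite support of Poisson. Replace Poisson by Flip in NB, and observe the value 1 for every word. For classes 0 and 1, give word $w$ the rates $2^{-x_w-1}$ and $1/2$, and give word $n+w$ the rates $1/2$ and $2^{-y_w-1}$. The posterior odds are again $2^s$.

In Lemma 5.1, let the symbols $X_i$ and $Y$ denote these rates, and add a term for $1/2$. The rest of the proof is unchanged. Hence every weakly acyclic generative program has worst-case error at least $1/2$ for this classifier too. Here $N$ is the length of the exponents of the rates, so the rates themselves have much longer binary expansions.

### 6.2 Distributions Parameterized by Relations

Section 7.1 of [4] proposes distributions whose parameters are the rows of an extensional relation. One such distribution reads Obs and returns 1 with probability $\pi(I)$, so a single nonrecursive rule generates the posterior. By Theorem 3.3, this extension strictly increases the expressive power of weakly acyclic generative programs. No finite set of discrete distributions of fixed arity can replace it, even approximately.

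### 6.3 Open Questions

Our bound on $C_m$ is doubly exponential in $m$, and we do not know the right exponent in Corollary 4.6. We also do not know the best acceptance probability that a weakly acyclic reformulation of NB can achieve.

Our lower bounds concern the worst case, and the hard documents are extremely unlikely under the prior. It would be interesting to characterize the programs that are approximately self-conjugate on observations drawn from their own prior.

## 7. Concluding Remarks

Weak acyclicity guarantees finite outcomes, but the generative programs that satisfy it are not closed under conditioning. A nonrecursive classifier with one constraint already has a posterior that none of them approximates, whatever discrete distributions they use. For this classifier the boundary is exact. Observations can be compiled away within the weakly acyclic fragment precisely when the bit length of the counts is polynomially bounded. On unrestricted counts, a generative program needs depth logarithmic in the number of observations, and that depth suffices.

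## Appendix A. Additional Proofs

### A.1 Proof of Theorem 3.4

We use the following classical theorem ([15]; see also [1, Chapter 17]). On finite structures with successor, first and last relations, every polynomial-time query is expressible in Datalog with negation applied only to input relations.

Let $\mathbf i$ range over $[2n]^{c+1}$, and let $\mathrm{pos}(\mathbf i)$ be its lexicographic rank, starting from 0. Since $|s|<n2^{n^c}\le2^{(2n)^{c+1}}$, these ranks cover all binary digits of the counts and of $|s|$.

We use Flip, the distribution $\mathsf{Geo}[0.5]$, which gives $g\in\mathbb N$ probability $2^{-(g+1)}$, and three further distributions. The parameter $z=2n$ is needed to compute $\mathrm{pos}$.

- $\mathsf{Bit}[x,z,\mathbf i]$ is the point mass on digit $\mathrm{pos}(\mathbf i)$ of $x$.
- $\mathsf{Par}[g]$ is the point mass on $g\bmod2$.
- $\mathsf{Coin}[g,z,\mathbf i]$ is 1 with probability $2^{-(g+1)2^{\mathrm{pos}(\mathbf i)}}$, and 0 otherwise.

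On all other parameters, each is the point mass on 0. Writing $\mathrm{Word}(\mathbf i)$ for a conjunction over the components of $\mathbf i$, we take the rules

$$\begin{aligned}
\mathrm{Word}(w)&\leftarrow\mathrm{Obs}(w,x)\\
\mathrm{Digit}(w,\mathbf i,\mathsf{Bit}[x,z,\mathbf i])&\leftarrow\mathrm{Obs}(w,x),\ \mathrm{Last}(z),\ \mathrm{Word}(\mathbf i)\\
\mathrm{Tie}(\mathsf{Flip}[0.5])&\leftarrow\mathrm{Last}(z)\\
\mathrm{Seed}(\mathsf{Geo}[0.5])&\leftarrow\mathrm{Last}(z)\\
\mathrm{Parity}(\mathsf{Par}[g])&\leftarrow\mathrm{Seed}(g)\\
\mathrm A(\mathbf i,\mathsf{Coin}[g,z,\mathbf i])&\leftarrow\mathrm{Seed}(g),\ \mathrm{Last}(z),\ \mathrm{Word}(\mathbf i)\\
\mathrm A'(\mathbf i,\mathsf{Coin}[0,z,\mathbf i])&\leftarrow\mathrm{Last}(z),\ \mathrm{Word}(\mathbf i).
\end{aligned}$$

If $s=0$, the class is the value of Tie. Otherwise, put $u=2^{-|s|}$ and $K=g+1$. As is common for Bernoulli factories, $K$ selects a term of a power series. We output the less likely class if the following three conditions hold, and the more likely class if they do not.

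1. $K$ is odd.
2. $\mathrm A(\mathbf i,1)$ holds at every position where $|s|-1$ has digit 1.
3. $\mathrm A'(\mathbf i,0)$ holds at some position where $|s|$ has digit 1.

Given $K$, the last two conditions are independent, with probabilities $2^{-K(|s|-1)}$ and $1-u$. The less likely class is therefore output with probability

$$\sum_{K\text{ odd}}2^{-K}\,2^{-K(|s|-1)}(1-u)=(1-u)\sum_{K\text{ odd}}u^K=\frac u{1+u},$$

which is its posterior probability.

The class is a polynomial-time function of the bits in Digit, Tie, Parity, $\mathrm A$ and $\mathrm A'$, over the ordered domain $[2n]$. Each of these relations comes with its complement, given by the facts with last argument 0. Inequality and the complements of the order relations are definable without negation from the transitive closure of Next. By the quoted theorem, ordinary Datalog rules derive $\mathrm{Class}(0)$ and $\mathrm{Class}(1)$ in exactly the required cases.

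These rules draw nothing and do not feed the displayed rules, which are not recursive. Hence the program is weakly acyclic. ∎

### A.2 Proof of Proposition 3.7

We adapt the rank argument of [9]. The *rank* of a position is the largest number of special edges on a path that ends there. By weak acyclicity, all ranks are at most some $r$. We show by induction along a chase that:

1. a value at a position of rank $t$ lies in $V_{t+1}$;
2. the entries of a key drawn for a position of rank $t$ lie in $V_t$.

Constants and values at extensional positions lie in $V_0$. Any other entry of a key in (2) occurs at an intensional premise position. That position has a special edge to the position being drawn, and hence has rank at most $t-1$. By (1), the entry lies in $V_t$. This proves (2), and the drawn value then lies in $V_{t+1}$.

A value copied from an intensional position follows a normal edge, along which the rank does not decrease. So (1) is preserved as well.

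Every possible outcome is the result of a chase, and therefore has depth at most $r+1$. ∎

### A.3 Proof of Theorem 3.8(2)

Let $\mathsf{Neg}[x]$ and $\mathsf{Add}[u,v]$ be the point masses on $-x$ and $u+v$. Let $\mathsf{Logistic}[s]$ be 1 with probability $1/(1+2^{-s})$, and 0 otherwise. The program is

$$\begin{aligned}
\mathrm{Sum}(w,w,x)&\leftarrow\mathrm{Obs}(w,x),\ \mathrm{Rate}(w,1,2)\\
\mathrm{Sum}(w,w,\mathsf{Neg}[x])&\leftarrow\mathrm{Obs}(w,x),\ \mathrm{Rate}(w,1,1)\\
\mathrm{Sum}(i,l,\mathsf{Add}[u,v])&\leftarrow\mathrm{Sum}(i,j,u),\ \mathrm{Next}(j,j'),\ \mathrm{Sum}(j',l,v)\\
\mathrm{Class}(\mathsf{Logistic}[s])&\leftarrow\mathrm{First}(i),\ \mathrm{Last}(l),\ \mathrm{Sum}(i,l,s).
\end{aligned}$$

By induction on its length, every interval of words has exactly one Sum fact, which holds the signed sum of its counts. So the class is drawn once, and equals 1 with probability $\pi(I)$.

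Splitting intervals in the middle shows that the sum of an interval of length $\ell$ lies in $V_{\lceil\log\ell\rceil+1}$. Every entry of a key is a word, a count or an interval sum, and hence lies in $V_{\lceil\log n\rceil+2}$. The depth is therefore at most $\lceil\log n\rceil+3$. ∎
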